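# Projection-Free Adaptive SGD That Learns the Spectrum of the Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Kovalev (2026) gave an accelerated projection-free variant of One-sided Shampoo whose complexity is governed by the radius $\mathcal R$ of a spectral-norm ball. We replace this radius by an *effective radius* $D\le\mathcal R$, which pairs the singular values of the solution with the eigenvalues of the smoothness operator. It can be polynomially smaller in the dimension than both its spectral and its Euclidean counterpart, even when $\mathcal R$ is perfectly tuned. Our method knows neither spectrum and uses one eigendecomposition per iteration. It covers all Hölder exponents and the same preconditioner classes as the earlier method. The multiplicative price of adaptation is doubly logarithmic, and we prove that this price is necessary. The radius $\mathcal R$ remains polynomially only in an unavoidable noise-tail term, which is of lower order whenever the noise has a moment above the second.

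## 1 Introduction

Matrix preconditioning lets a gradient method exploit curvature and noise that are concentrated in a few directions. One-sided Shampoo, also called ASGO (Xie et al., 2025a; An et al., 2025), does so at the cost of a quadratic projection. Xie et al. (2025b) accelerated it, and Jiang et al. (2026) removed the projection with their method Leon. Kovalev (2026) obtained both properties at once. For convex $\nu$-Hölder smooth problems on a ball of radius $\mathcal R$, his complexity is

$$\mathcal O\Big[\big(\mathcal L\mathcal R^{1+\nu}/\epsilon\big)^{\frac2{1+3\nu}}+\big(\sigma\mathcal R/\epsilon\big)^2\Big].\tag{1}$$

**Radius versus spectrum.** For variables in $\mathbb R^{m\times n}$, the constants $\mathcal L,\sigma$ are measured with an unknown matrix $B\succ0$, normalized by $n\operatorname{tr}B=1$. The feasible set is $\|X\|_{\rm op}\le\sqrt n\,\mathcal R$. Bound (1) charges every singular value $s_i(X^*)$ of the solution as if it were maximal. A finer quantity is

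$$D^2=\sum\nolimits_i\lambda_i(B)\,s_i(X^*)^2\le\min\big\{\mathcal R^2,\ \lambda_1(B)\|X^*\|_F^2\big\},$$

with both sequences in decreasing order. The second entry of the minimum governs Euclidean methods. For example, let $\lambda_i\propto i^{-1/2}$ and $s_i\propto i^{-1/4}$, with $X^*$ on the boundary of the ball. Then both entries have order $\mathcal R^2$, whereas $D^2\asymp\mathcal R^2\ln m/\sqrt m$.

> **Question 1.** Can a projection-free method attain (1) with $D$ in place of $\mathcal R$, without knowing either spectrum?

**Parameter-free methods.** Adaptation to a single unknown distance has been studied for accelerated SGD (Kreisler et al., 2024), optimistic online learning (Zhao et al., 2026) and Muon (Demidovich et al., 2026). Lawrence et al. (2025) adapt to three norms at once in sample complexity. The closest work we know is *The Radiant Dissent of Gradient Descent Methods* (2026). It combines optimistic learners to accelerate at the best rate among finitely many geometries, up to logarithmic factors. Here the appropriate geometry depends on two whole spectra, and different parts of one solution need different geometries.

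> **Question 2.** What is the exact price of not knowing the spectra?

**Summary of contributions.**

1. We construct a version of Leon for comparators of a given soft rank, with an optimistic regret bound (Theorem 1). Every comparator splits across logarithmically many ranks at a total cost proportional to $D$, with no logarithmic loss (Lemma 2).
2. We obtain (1) with $\mathcal R$ replaced by $D\sqrt\ell$, where $\ell\approx\log\log(\mathcal R\dim\mathcal X/D)$, plus a noise-tail term and an additive polylogarithm (Theorem 3). The same algorithm also satisfies (1) itself.
3. We show that $D$ is the right radius for every pair of spectra, that the factor $\ell$ in the leading stochastic term is necessary, and that the tail term cannot be removed (Theorem 4).

**Notation.** $\mathcal X$ is a Euclidean space of dimension $d$. Self-adjoint operators carry the trace inner product, and $\lambda_1\ge\dots\ge\lambda_d$ denote eigenvalues. We write $\|x\|_{\mathbf H}^2=\langle x,\mathbf Hx\rangle$, $\ln_+=\max\{\ln,0\}$ and $\mathbb B_f(x;y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The letters $C,C_0,C_1$ denote universal constants, and $C$ may change from line to line.

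## 2 Preliminaries

We work with the preconditioner classes of Kovalev (2026). They include scalar, diagonal, block-diagonal and one-sided matrix preconditioners.

**Assumption 1.** $\mathcal H$ is a linear space of self-adjoint operators with $\mathbf I\in\mathcal H$ and $\mathbf{HFH}\in\mathcal H$ for all $\mathbf H,\mathbf F\in\mathcal H$. The orthogonal projection $\operatorname{proj}_{\mathcal H}$ preserves positive definiteness.

Let $\mathcal H_+$ and $\mathcal H_{++}$ be the positive semidefinite and positive definite elements of $\mathcal H$. Define

$$\mathbf P(x)=\operatorname{proj}_{\mathcal H}(x\langle x,\cdot\rangle)\in\mathcal H_+,\qquad\rho(x)=\lambda_1(\mathbf P(x))^{1/2},\qquad Q_{\mathcal R}=\{x:\rho(x)\le\mathcal R\}.$$

The function $\rho$ is a norm. Since $\mathbf H^{k+2}=\mathbf H\mathbf H^k\mathbf H$, the space $\mathcal H$ is closed under functional calculus. For $\mathbf H\in\mathcal H$, the self-adjoint map $\mathbf Y\mapsto\mathbf{HYH}$ preserves $\mathcal H$, so it commutes with $\operatorname{proj}_{\mathcal H}$. We will freely use the identities

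$$\langle x,\mathbf Hx\rangle=\langle\mathbf H,\mathbf P(x)\rangle,\qquad\mathbf P(\mathbf Hx)=\mathbf H\mathbf P(x)\mathbf H\qquad(\mathbf H\in\mathcal H).\tag{2}$$

Fix $\mathbf B\in\mathcal H_{++}$ with $\operatorname{tr}\mathbf B=1$. The **effective radius** of $x$ is

$$D_{\mathbf B}(x)=\Big(\sum\nolimits_{i=1}^d\lambda_i(\mathbf B)\,\lambda_i(\mathbf P(x))\Big)^{1/2}.$$

Von Neumann's trace inequality gives $\|x\|_{\mathbf B}\le D_{\mathbf B}(x)\le\rho(x)$. For matrices, $\mathbf P(X)$ is left multiplication by $XX^\top/n$, and we recover the quantity from the introduction. By Hölder's inequality, $D_{\mathbf B}(X)^2\le\|B\|_{S_{p/(p-2)}}\|X\|_{S_p}^2$ for every Schatten exponent $p\in[2,\infty]$.

## 3 Leon with a Soft Rank Constraint

### 3.1 The Potential

For $s\in[1,d]$, consider the convex set $\mathcal U_s=\{u:\rho(u)\le1,\ \|u\|^2\le s\}$ and the function

$$F_s(\mathbf A)=\inf_{\tau\ge0}\Big\{\operatorname{tr}\sqrt{\mathbf A+\tau^2\mathbf I}-(d-s)\tau\Big\},\qquad\mathbf A\in\mathcal H_+.\tag{3}$$

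For $\mathbf A\succ0$, the infimum is attained at the unique root $\tau=\tau(\mathbf A)$ of

$$\tau\operatorname{tr}(\mathbf A+\tau^2\mathbf I)^{-1/2}=d-s.\tag{4}$$

Put $\mathbf M_s(\mathbf A)=(\mathbf A+\tau(\mathbf A)^2\mathbf I)^{1/2}$. The case $s=d$ gives Leon's potential. A smaller $s$ adds a data-dependent damping.

**Lemma 1.** Let $\mathbf A,\mathbf A',\mathbf S\in\mathcal H_{++}$ and $\mathbf E\in\mathcal H_+$. Write $F=F_s$, $\mathbf M=\mathbf M_s(\mathbf A)$ and $\mathbf M'=\mathbf M_s(\mathbf A')$.

- **(i)** $F$ is concave on $\mathcal H_{++}$ with supergradient $\frac12\mathbf M^{-1}$ at $\mathbf A$, and $F(\mathbf A)=\langle\mathbf A,\mathbf M^{-1}\rangle$.
- **(ii)** If $\mathbf A\preceq\mathbf A'$, then $\mathbf M\preceq\mathbf M'$ and $F(\mathbf A'+\mathbf E)-F(\mathbf A')\le F(\mathbf A+\mathbf E)-F(\mathbf A)$.
- **(iii)** $\langle\mathbf M',\mathbf M^{-1}\mathbf A\mathbf M^{-1}\rangle\le F(\mathbf A')$.
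- **(iv)** The function $\Psi(m)=F(\mathbf P(m)+\mathbf S)$ is convex, with gradient $\nabla\Psi(m)=\mathbf M_s(\mathbf P(m)+\mathbf S)^{-1}m$. Moreover, $\rho(\nabla\Psi(m))\le1$, and $\Psi(m)\ge\langle m,u\rangle$ for all $u\in\mathcal U_s$.

### 3.2 Optimistic Regret with Weights Chosen Afterwards

In round $k$, the learner receives a hint $h_k$ and plays

$$z_k=\mathbf M_s\big(\mathbf P(m_{k-1}+h_k)+\mathbf S_{k-1}\big)^{-1}(m_{k-1}+h_k).\tag{5}$$

It then receives a vector $g_k$ and a weight $t_k\in(0,1]$. Starting from $m_0=0$ and $\mathbf S_0=\varsigma^2\mathbf I$ with $\varsigma>0$, it updates

$$m_k=m_{k-1}+t_kg_k,\qquad\mathbf S_k=\mathbf S_{k-1}+t_k\mathbf P(g_k-h_k).\tag{6}$$

**Theorem 1.** Let $\hat{\mathbf S}=\mathbf S_T-\mathbf S_0$. For all sequences of hints, vectors and weights, and all $u\in\mathcal U_s$,

$$\sum_{k=1}^Tt_k\langle g_k,u-z_k\rangle\le4F_s(\hat{\mathbf S})+4d\varsigma,\qquad\sum_{k=1}^Tt_k\langle g_k-h_k,z_k\rangle^2\le F_s(\hat{\mathbf S})^2.$$

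The proof extends Kovalev's gradient stability argument to a moving damping, by means of Lemma 1(iii).

### 3.3 Splitting a Comparator across Ranks

Let $J=\lceil\log_2(2d)\rceil$ and $s_j=\min\{2^{j-1},d\}$ for $j=1,\dots,J$. The next lemma is in the spirit of K-divisibility in interpolation theory (Brudnyi and Krugljak, 1991). Its exact bound on $\sum_jr_j^*$ lets us treat solutions on the boundary of $Q_{\mathcal R}$.

**Lemma 2.** For every $x\in\mathcal X$ and $\mathbf S\in\mathcal H_+$, there are $r_j^*\ge0$ and $u_j\in\mathcal U_{s_j}$ such that

$$x=\sum_jr_j^*u_j,\qquad\sum_jr_j^*\le\rho(x),\qquad\sum_jr_j^*F_{s_j}(\mathbf S)\le4D_{\mathbf B}(x)\sqrt{\langle\mathbf S,\mathbf B^{-1}\rangle}.$$

## 4 Acceleration with the Effective Radius

### 4.1 Problem, Assumptions and the Existing Result

We minimize $f$ over $Q_{\mathcal R}$. Let $x^*$ be any solution and $f^*=f(x^*)$.

**Assumption 2.** The function $f:\mathcal X\to\mathbb R$ is convex. For some $\nu\in[0,1]$, its (sub)gradients satisfy $\|\nabla f(x)-\nabla f(y)\|_{\mathbf B^{-1}}\le\mathcal L\|x-y\|_{\mathbf B}^\nu$.

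**Assumption 3.** Each oracle call uses a fresh sample $\xi$ and returns an unbiased estimate $\nabla_\xi f(x)$. Its error $\zeta$ satisfies $\mathbb E\|\zeta\|_{\mathbf B^{-1}}^2\le\sigma^2$ and $\mathbb E\|\zeta\|_{\mathbf B^{-1}}^q\le\sigma_q^q$ for some $q\in[2,\infty)$.

The choice $q=2$, $\sigma_2=\sigma$ is allowed and gives the setting of Kovalev (2026).

**Theorem 2** (Kovalev, 2026, Section 4.2). Under Assumptions 1–3, run $K$ iterations of Algorithm 2 of that paper with regularization parameter $\delta/(\mathcal Rd)$. This takes $2K$ oracle calls and returns a point of $Q_{\mathcal R}$ with expected gap at most

$$C\big[\mathcal L\mathcal R^{1+\nu}K^{-(1+3\nu)/2}+\sigma\mathcal RK^{-1/2}+\delta K^{-2}\big].$$

### 4.2 The Algorithm

We run (5) for all ranks $s_j$ on one shared state, and learn a radius $r_j$ for each rank. Several ingredients are borrowed:

- separating radii from directions, and adding learners (Cutkosky and Orabona, 2018; Cutkosky, 2019a);
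- acceleration through optimism (Cutkosky, 2019b; Joulani et al., 2020);
- clipping at a running maximum (Cutkosky, 2019c);
- exponential updates with hints (Chen et al., 2021; *Radiant Dissent*, 2026).

The main difficulty is that the scale of the gradient differences is unknown at every rank. Discarding a surprising step, as in *Radiant Dissent*, would enlarge a scale without collecting the Bregman term that pays for it in our analysis. We instead accept a fraction of the step, using the momentum damping of Carmon et al. (2022). Each rank keeps a stake $\phi_j$ and a reserve $\psi_j$, and the reserve covers the losses of these partial steps.

The inputs are $\mathcal R$, a budget $K\in\mathbb N$ and a tolerance $\delta>0$. Put $W=\delta K^2$, $\pi_J=1$, and $\pi_j=1/J$ for $j<J$. For *levels* $i=0,1,\dots$ define

$$b_{j,i}=\frac{2^i\pi_jW}{\mathcal R},\qquad w_{j,i}=\frac{\pi_jW}{(i+1)^2},\qquad\ell_{j,i}=1+\ln\frac W{w_{j,i}}.$$

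**Algorithm 1.** Initialize $A_0=0$, $\bar x_0=0$, $\varsigma=W/(\mathcal Rd)$, $Z=0$ and $\Sigma_j=0$. For $k=1,\dots,4K$:

1. **Levels.** Let $i_j$ be the least $i$ with $b_{j,i}\ge16Z$ and $\ell_{j,i}b_{j,i}^2\ge\Sigma_j$. Write $b_j=b_{j,i_j}$. If $k=1$ or $i_j$ has changed, set $\phi_j=\psi_j=w_{j,i_j}$.

2. **Directions.** Let $\alpha_k=\max\{1,\sqrt{A_{k-1}}\}$. Let $\tilde x_k=\bar x_{k-1}$ if $A_{k-1}\ge1$, and $\tilde x_k=0$ otherwise. Sample $h_k=\alpha_k\nabla_\xi f(\tilde x_k)$, and define $z_{k,j}$ by (5) with $s=s_j$.

3. **Radii.** For $a\in[0,1]$, let
$$r_j(a)=\frac{\phi_j}{b_j}\exp\frac{a\langle h_k,z_{k,j}\rangle-\mu(a)}{b_j},$$
where $\mu(a)\ge0$ is the least number for which $\sum_jr_j(a)\le\mathcal R$. If $\max_jb_jr_j(1)/\psi_j\le4$, take $a_k=1$. Otherwise, find by bisection $a_k\in(0,1)$ with $\max_jb_jr_j(a_k)/\psi_j\in[3,4]$. Put $r_{k,j}=r_j(a_k)$.

4. **Trial.** Set
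$$x_k=-\sum_jr_{k,j}z_{k,j},\qquad y_k=\frac{A_{k-1}\bar x_{k-1}+a_k\alpha_kx_k}{A_{k-1}+a_k\alpha_k}.$$
Sample $g_k'=\alpha_k\nabla_\xi f(y_k)$. Let $p_k$ be the largest $p\in(0,1]$ such that $\sqrt p\,a_k|\langle g_k'-h_k,z_{k,j}\rangle|\le b_j/8$ for all $j$. Put $t_k=a_kp_k$.

5. **Step.** Sample afresh $g_k=\alpha_k\nabla_\xi f(y_k)$ and apply (6). Set $A_k=A_{k-1}+t_k\alpha_k$ and $\bar x_k=(A_{k-1}\bar x_{k-1}+t_k\alpha_kx_k)/A_k$.

6. **Accounts.** For each $j$, compute
$$e_j=\langle g_k'-h_k,z_{k,j}\rangle+\operatorname{clip}_{[-Z,Z]}\langle g_k-g_k',z_{k,j}\rangle,\qquad v_j=a_ke_j/b_j,$$
and update
$$\phi_j\leftarrow\phi_j^{1-p_k}(b_jr_{k,j})^{p_k}\exp(p_kv_j),\qquad\psi_j\leftarrow\psi_j\exp(-8p_kv_j^2),\qquad\Sigma_j\leftarrow\Sigma_j+p_ka_k^2e_j^2.$$
If now $\phi_j>\psi_j$, replace both by their geometric mean. Finally, set $Z\leftarrow\max\{Z,\max_j|\langle g_k-g_k',z_{k,j}\rangle|\}$.

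7. If $A_k\ge K^2$, **return** $\hat x=\bar x_k$.

If the loop ends without returning, output the result $\hat x$ of a fresh run of the method in Theorem 2. We call this the *fallback*.

Step 3 is well defined because the maximum is continuous in $a$, and at $a=0$ it is at most $\max_j\phi_j/\psi_j\le1$. By Lemma 1(iv), all queries lie in $Q_{\mathcal R}$. There are at most $14K$ oracle calls in total. All $z_{k,j}$ come from one eigendecomposition, and the remaining root searches are scalar and use no oracle calls.

### 4.3 Convergence

Let $T\le4K$ be the number of rounds executed. From now on, $Z$ and $\Sigma_j$ denote final values, and $i_j$, $b_j$ and $\ell_j=\ell_{j,i_j}$ refer to round $T$. We first bound the cost of learning the radii.

**Lemma 3.** Let $r_j^*\ge0$ with $\sum_jr_j^*\le\mathcal R$, and put $U_j=r_j^*b_j$. On every trajectory,

$$\sum_{k,j}t_k(r_j^*-r_{k,j})\langle g_k,z_{k,j}\rangle\le8W+2\mathcal RZ+\sum_jU_j\big[20\ell_j+4\ln_+(U_j/W)\big].$$

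Moreover, at most $CJI(I+\ln J)$ rounds have $t_k<1$, where $I=1+\max_ji_j$.

We analyze two choices of parameters, neither of which affects the algorithm.

- **Case I.** Take any $\epsilon\ge\delta$ and any $D>0$ with $D_{\mathbf B}(x^*)\le D\le\mathcal R$. Set
$$\Gamma=\log_2\frac{2d\mathcal R\epsilon}{D\delta},\qquad\ell=1+\ln\Gamma+\ln^2(\epsilon/\delta).$$
- **Case II.** Take $\epsilon=\delta$, $D=\mathcal R$, $\ell=1$ and $q=2$.

In both cases, put

$$\mathcal E=\epsilon K^2,\qquad V=\sum_kt_k\|g_k-h_k\|_{\mathbf B^{-1}}^2,\qquad\chi=\frac{\mathcal RZ+D\sqrt V}{\mathcal E},\qquad\mathrm{Reg}=\sum_kt_k\langle g_k,x_k-x^*\rangle.$$

Combining Lemma 3 with Section 3 gives a regret bound.

**Lemma 4.** In both cases, on every trajectory,

$$\mathrm{Reg}\le C_1\big[\mathcal E+(\ell^2\mathcal R^2Z^2+\ell D^2V)/\mathcal E\big].$$

In Case I, if $K\ge C\Gamma^3$ and $\chi<\mathcal R/D$, the fallback is not used.

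Partial steps retain the Bregman terms that will absorb $V$. Let $\beta_k=\mathbb B_f(\bar x_{k-1};y_k)$ if $A_{k-1}\ge1$, and $\beta_k=\mathbb B_f(x^*;y_k)$ otherwise. Put $\mathcal B=\sum_kt_k\alpha_k^2\beta_k$.

**Lemma 5.** $\mathbb E\big[A_T(f(\bar x_T)-f^*)+\mathcal B\big]\le\mathbb E\,\mathrm{Reg}$.

These lemmas yield the main result.

**Theorem 3.** Let Assumptions 1–3 hold, and let $\hat x$ be the output of Algorithm 1.

**(i)** Take $\epsilon,D,\Gamma,\ell$ as in Case I, and put $\bar D=D\sqrt\ell$. Then $\mathbb E f(\hat x)-f^*\le C\epsilon$ whenever

$$K\ge C_0\left[\Big(\frac{\mathcal L\bar D^{1+\nu}}\epsilon\Big)^{\frac2{1+3\nu}}+\Big(\frac{\sigma\bar D}\epsilon\Big)^2+\Big(\frac{\ell\sigma_q\mathcal R}\epsilon\Big)^{\frac q{q-1}}+\Gamma^3\right].\tag{7}$$

**(ii)** Also, $\mathbb E f(\hat x)-f^*\le C\delta$ whenever $K\ge C_0\big[(\mathcal L\mathcal R^{1+\nu}/\delta)^{2/(1+3\nu)}+(\sigma\mathcal R/\delta)^2\big]$.

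The algorithm is given none of $\mathbf B,D,\mathcal L,\nu,\sigma,q,\sigma_q$. Like the universal method of Nesterov (2015), it takes a tolerance, and it also takes a budget. For $\delta=\epsilon$ we have $\ell=1+\ln\log_2(2d\mathcal R/D)$, and part (ii) shows that the complexity never exceeds (1). A smaller $\delta$ costs only logarithmic factors in (7).

The gain depends on the noise as follows.

- **Exact gradients.** The radius $\mathcal R$ enters only through $\Gamma$. An unconstrained problem can thus be solved from a very crude bound on $\rho(x^*)$.
- **A moment $q>2$.** Both terms of (1) improve, and the tail term is $o(\epsilon^{-2})$. In the example of the introduction with $\nu=1$, the two terms shrink by $m^{1/4}$ and $m^{1/2}$, up to logarithms.
- **Variance only.** The smoothness term improves and the noise term does not. The next section shows that this is unavoidable.

### 4.4 Lower Bounds

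**Theorem 4.**

**(i) Every pair of spectra.** In $\mathbb R^{m\times mN}$, fix $B$ and a nonzero feasible profile $s_1\ge\dots\ge s_m\ge0$. Put $D^2=\sum_i\lambda_i(B)s_i^2$. Consider the problems with parameters $B,\mathcal L,\nu,\sigma$ that have a solution with $s_i(X^*)\le s_i$ for all $i$. They are at least as hard as Euclidean problems on $\mathbb R^N$ with Hölder constant $\mathcal LD^{1+\nu}$, variance $(\sigma D)^2$ and a minimizer in the unit ball.

**(ii) The price of adaptation.** For every integer $N\ge16$ and $\epsilon>0$, there are $N$ instances on a common space with $\nu=1$, $\mathcal R=1$ and diagonal $\mathcal H$, with the following properties. Each has a number $D\in[D_{\mathbf B}(x^*),1]$ such that

$$\mathcal LD^2=48\epsilon,\qquad\sigma^2D^2\le6,\qquad\ln\ln(2d/D)\asymp\ln\ln d\asymp\ln N,$$

and $d,D,\sigma,\sigma_4$ are finite and independent of $\epsilon$. Any method with expected gap at most $\epsilon$ on all of them needs a budget of at least $\ln N/(512\epsilon^2)$ calls.

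**(iii) The tail term.** For every $\epsilon,\mathcal R>0$, $q\ge2$ and every method making $K$ calls, there is an instance on $\mathbb R$ on which its expected gap is at least $2\epsilon$, and for which

$$\nu=1,\qquad\mathcal L\mathcal R^2=24\epsilon,\qquad\sigma D_{\mathbf B}(x^*)=0,\qquad\sigma_q\mathcal R\le48\epsilon K^{1-1/q}.$$

For large $N$, part (i) transfers the lower bounds of Nemirovski and Yudin (1983). Hence (1) with $D$ in place of $\mathcal R$ cannot be beaten in high dimension, even when both spectra are known. On the family in part (ii), bound (7) with $q=4$ and $\delta=\epsilon$ is tight up to a universal constant as $\epsilon\to0$. Part (iii) adapts a rare-event argument of Carmon and Hinder (2024). We do not know whether $\ell$ is needed in the first or third term of (7), and we have not optimized $\Gamma^3$.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 1

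**(i)** We have the variational formula

$$F(\mathbf A)=\min_{\mathbf N\in\mathcal H_{++},\ \tau\ge0}\Big\{\tfrac12\langle\mathbf A+\tau^2\mathbf I,\mathbf N^{-1}\rangle+\tfrac12\operatorname{tr}\mathbf N-(d-s)\tau\Big\},\tag{8}$$

with minimizer $(\mathbf M,\tau(\mathbf A))$. This gives concavity and the supergradient. By (4), $\langle\mathbf A,\mathbf M^{-1}\rangle=\operatorname{tr}\mathbf M-\tau^2\operatorname{tr}\mathbf M^{-1}=F(\mathbf A)$.

**(ii)** The left side of (4) increases in $\tau$ and decreases in $\mathbf A$. Hence $\tau(\mathbf A)\le\tau(\mathbf A')$, and $\mathbf M\preceq\mathbf M'$ by the Löwner–Heinz theorem. The second claim follows from

$$F(\mathbf A+\mathbf E)-F(\mathbf A)=\tfrac12\int_0^1\langle\mathbf M_s(\mathbf A+t\mathbf E)^{-1},\mathbf E\rangle\,dt.$$

**(iii)** Put $\tau'=\tau(\mathbf A')$, $\mathbf Y=\tau(\mathbf A)\mathbf M^{-1}$ and $\mathbf Y'=\tau'\mathbf M'^{-1}$. Both operators have trace $d-s$, so

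$$0\le\operatorname{tr}[(\mathbf Y-\mathbf Y')\mathbf M'(\mathbf Y-\mathbf Y')]=\langle\mathbf M',\mathbf Y^2\rangle-(d-s)\tau'.$$

Since $\mathbf M^{-1}\mathbf A\mathbf M^{-1}=\mathbf I-\mathbf Y^2$, the claim follows.

**(iv)** Take $\mathbf A=\mathbf P(m)+\mathbf S$. The function $(m,\mathbf N)\mapsto\langle m,\mathbf N^{-1}m\rangle$ is jointly convex. Hence the objective in (8) is jointly convex in $(m,\mathbf N,\tau)$, and $\Psi$ is convex. Freezing the minimizer gives a quadratic majorant that touches $\Psi$ at $m$. Thus $\Psi$ is differentiable with gradient $\mathbf M^{-1}m$.

By (2), $\mathbf P(\mathbf M^{-1}m)\preceq\mathbf M^{-1}\mathbf A\mathbf M^{-1}\preceq\mathbf I$. Finally, $\|m\|_{\mathbf M^{-1}}^2\le F(\mathbf A)$ by (i), and for $u\in\mathcal U_s$,

$$\|u\|_{\mathbf M}^2=\langle\mathbf M-\tau\mathbf I,\mathbf P(u)\rangle+\tau\|u\|^2\le\operatorname{tr}\mathbf M-d\tau+s\tau=F(\mathbf A).$$

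The Cauchy–Schwarz inequality completes the proof. ∎

### A.2 Proof of Theorem 1

Let $\Psi_k(m)=F(\mathbf P(m)+\mathbf S_k)$. Fix $k$ and write

$$\hat m=m_{k-1}+h_k,\quad\Delta=g_k-h_k,\quad\mathbf A=\mathbf P(\hat m)+\mathbf S_{k-1},\quad\mathbf A'=\mathbf A+\mathbf P(\Delta),\quad\Omega=F(\mathbf A')-F(\mathbf A).$$

Then $z_k=\mathbf M^{-1}\hat m$. For $z'=\mathbf M'^{-1}\hat m$,

$$\|z_k-z'\|_{\mathbf M'}^2\overset{(a)}\le\langle\mathbf P(\hat m),\mathbf M^{-1}(\mathbf M'-\mathbf M)\mathbf M^{-1}\rangle\overset{(b)}\le\langle\mathbf M'-\mathbf M,\mathbf M^{-1}\mathbf A\mathbf M^{-1}\rangle\overset{(c)}\le\Omega.$$

Here (a) expands the square and uses $\mathbf M'^{-1}\preceq\mathbf M^{-1}$; (b) uses $\mathbf P(\hat m)\preceq\mathbf A$ and $\mathbf M\preceq\mathbf M'$; and (c) uses Lemma 1(i) and (iii).

The supergradient inequality at $\mathbf A'$ gives both $\|\Delta\|_{\mathbf M'^{-1}}^2\le2\Omega$ and $\Psi_{k-1}(\hat m+\Delta)\le F(\mathbf A')+\langle z',\Delta\rangle$. Therefore

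$$\Psi_{k-1}(m_{k-1}+g_k)\le\Psi_{k-1}(\hat m)+\langle z_k,\Delta\rangle+(1+\sqrt2)\Omega\le\Psi_{k-1}(m_{k-1})+\langle z_k,g_k\rangle+3\Omega,\tag{9}$$

where the last step is convexity of $\Psi_{k-1}$.

Put $\Omega_k=F(\mathbf S_k)-F(\mathbf S_{k-1})$. Lemma 1(ii) and concavity give

$$t_k\Omega\le t_k\big[F(\mathbf S_{k-1}+\mathbf P(\Delta))-F(\mathbf S_{k-1})\big]\le\Omega_k,\qquad\Psi_k\le\Psi_{k-1}+\Omega_k.$$

Since $m_k=(1-t_k)m_{k-1}+t_k(m_{k-1}+g_k)$, convexity and (9) yield

$$\Psi_k(m_k)\le\Psi_{k-1}(m_{k-1})+t_k\langle z_k,g_k\rangle+4\Omega_k.$$

Sum over $k$, and use $\Psi_0(0)=F(\mathbf S_0)\ge0$ and $\Psi_T(m_T)\ge\langle m_T,u\rangle$. The regret is at most $4F(\mathbf S_T)$, and (3) gives $F(\mathbf S_T)\le F(\hat{\mathbf S})+d\varsigma$.

For the second claim, let $\mathbf S'=\hat{\mathbf S}+\varepsilon^2\mathbf I$ and $\mathbf N=\mathbf M_s(\mathbf S')$. Lemma 1(iii) gives $\|z_k\|_{\mathbf N}^2\le F(\mathbf S')$ for all $k$. Hence

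$$\sum_kt_k\langle g_k-h_k,z_k\rangle^2\le F(\mathbf S')\langle\hat{\mathbf S},\mathbf N^{-1}\rangle\le F(\mathbf S')^2\le(F(\hat{\mathbf S})+d\varepsilon)^2.$$

Let $\varepsilon\downarrow0$. ∎

### A.3 Proof of Lemma 2

The case $x=0$ is trivial. If $\mathbf S=0$, use $x/\rho(x)\in\mathcal U_d$. Otherwise, let $\xi_i$ and $y_i$ be the decreasing eigenvalues of $\mathbf X=\mathbf P(x)^{1/2}$ and $\mathbf S^{1/2}$. Put $D=D_{\mathbf B}(x)$, $V=\langle\mathbf S,\mathbf B^{-1}\rangle$ and $\kappa_i=\lambda_i(\mathbf B)\sqrt V/D$. The trace rearrangement inequality gives $\sum_iy_i^2/\lambda_i(\mathbf B)\le V$. Consequently,

$$\sum_i\kappa_i\xi_i^2=D\sqrt V,\qquad\sum_iy_i^2/\kappa_i\le D\sqrt V,\qquad\sum_i\xi_iy_i\le D\sqrt V.\tag{10}$$

For $y\ge0$, define

$$G(y)=\min\Big\{\xi_1,\ y/\kappa_d,\ \min_i(\xi_i+y/\kappa_i)\Big\}.$$

This function is concave, nondecreasing and piecewise linear. It vanishes at $0$ and eventually equals $\xi_1$. It is therefore a finite sum

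$$G(y)=\sum_lc_l\min\{1,y/\tau_l\},\qquad c_l,\tau_l>0,\qquad\sum_lc_l=\xi_1=\rho(x).$$

Moreover, $G(\kappa_k\xi_k)\ge\xi_k$: use $\xi_i\ge\xi_k$ for $i\le k$, and $\kappa_i\le\kappa_k$ for $i\ge k$.

For $\xi\in[0,\xi_1]$, let $y(\xi)$ be the least solution of $G(y)=\xi$, and put $\varphi_l(\xi)=\min\{1,y(\xi)/\tau_l\}$. Then

$$y(\xi_k)\le\kappa_k\xi_k,\qquad\sum_lc_l\varphi_l(\xi)=\xi,\qquad\varphi_l(0)=0,\qquad\varphi_l(\xi_1)=1.$$

Set $\tilde u_l=\varphi_l(\mathbf X)\mathbf X^\dagger x$, where $\dagger$ denotes the pseudoinverse. By (2), $x$ is orthogonal to $\ker\mathbf X$, so $\sum_lc_l\tilde u_l=x$. Also $\mathbf P(\tilde u_l)=\varphi_l(\mathbf X)^2$. Thus $\rho(\tilde u_l)\le1$ and $\|\tilde u_l\|^2=\sum_i\varphi_l(\xi_i)^2\in[1,d]$.

Choose $j(l)$ with $\|\tilde u_l\|^2\le s_{j(l)}\le2\|\tilde u_l\|^2$. Taking $\tau=\tau_l$ in (3) gives

$$F_{s_{j(l)}}(\mathbf S)\le\sum_iy_i\min\{1,y_i/\tau_l\}+2\sum_iy(\xi_i)\varphi_l(\xi_i).$$

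Multiply by $c_l$ and sum over $l$. Using $G(y_i)\le\xi_i+y_i/\kappa_i$ and (10),

$$\sum_lc_lF_{s_{j(l)}}(\mathbf S)\le\sum_iy_iG(y_i)+2\sum_i\kappa_i\xi_i^2\le4D\sqrt V.$$

Finally, merge the terms with equal $j(l)$, using convexity of $\mathcal U_{s_j}$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 3

A *stage* of $j$ is a maximal interval of rounds in which its level is constant. Levels never decrease. Fix a stage at level $i$ and drop indices. In this proof, $b,w,\ell$ stand for $b_{j,i},w_{j,i},\ell_{j,i}$.

**Size of the errors.** The clipped term in Step 6 is at most $b/16$ in absolute value. By Step 4, $\sqrt p\,|v|\le1/4$. If $p<1$, then some $j$ has $\sqrt p\,|v_j|\ge1/16$. By Step 1, the sum of $pv^2$ over the stage is at most $\ell$ without the last round, and at most $\ell+1/16$ with it.

**One round.** Put $\omega=(a\langle h,z\rangle-\mu)/b$ and $\gamma=p(\omega+v)$. Then $\phi\le\psi$ and $br=\phi e^\omega\le4\psi$. The updated stake is $\phi e^\gamma\le4e^{1/4}\psi<6\psi$.

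Let $\Phi(x)=\phi e^x$ up to the point where this equals $6\psi$, and continue $\Phi$ by its second-order Taylor polynomial. Then $0\le\Phi''\le6\psi$, and

$$\phi e^\gamma-\phi\le p[\Phi(\omega+v)-\Phi(0)]\le p[\Phi'(\omega)(\omega+v)+3\psi v^2]=br\gamma+3\psi pv^2.$$

The reserve decreases by $\psi(1-e^{-8pv^2})\ge4\psi pv^2$. Passing to the geometric mean preserves $\phi\psi$ and does not increase $\phi+\psi$. So in each round, $\phi+\psi$ changes by at most $br\gamma$, and $\ln(\phi\psi)$ changes by exactly $\gamma-8pv^2$.

**One stage.** Let $U=r^*b$, and let $\phi,\psi$ be the values at the end of the stage. Then

$$\sum(r^*-r)b\gamma\le U\ln\frac{\phi\psi}{w^2}+U(8\ell+\tfrac12)-\phi-\psi+2w\le2w+U\big[10\ell+2\ln_+(U/W)\big].$$

The last step uses $U\ln(x/w)-x\le U\ln(U/w)-U$ for $x>0$, and $\ln(W/w)=\ell-1$.

**Summation.** The scales $b_{j,i}$ are geometric in $i$, and $2\sum_{j,i}w_{j,i}\le8W$. Summing over all stages and all $j$ therefore gives the claimed right side without the term $2\mathcal RZ$. It remains to compare $b_j\gamma_j$ with the true gain:

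$$t_k\langle g_k,z_{k,j}\rangle=b_j\gamma_j+p_k\mu(a_k)+t_k\varepsilon_{k,j},$$

where $\varepsilon_{k,j}$ is the clipping error. The multiplier contributes $p_k\mu\sum_j(r_j^*-r_{k,j})\le0$, because $\mu>0$ forces $\sum_jr_{k,j}=\mathcal R$. Each $|\varepsilon_{k,j}|$ is at most the increase of $Z$ in round $k$. The clipping errors thus contribute at most $2\mathcal RZ$.

**Partial steps.** Charge a round with $p<1$ to an index with $pv_j^2\ge1/256$. Each stage receives at most $256\ell+16$ such charges.

Charge a round with $p=1$ and $a<1$ to an index with $br\ge3\psi$. Its updated stake is at least $3e^{-1/4}\psi>2\psi$, so the geometric mean multiplies the reserve by at least $\sqrt2$. Suppose a stage receives $c\ge1$ such charges. At the start of the last charged round,

$$w\,2^{(c-1)/2}e^{-8\ell}\le\psi\le b\mathcal R\le2^ie^\ell w.$$

Hence $c\le1+2i+26\ell$. There are at most $JI$ stages, and $\ell\le1+\ln J+2i$. The count follows. ∎

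### B.2 Proof of Lemma 4

Write $F_j=F_{s_j}(\hat{\mathbf S})$. By (2), $V=\langle\hat{\mathbf S},\mathbf B^{-1}\rangle$. Taking $\tau=0$ in (3) and applying Cauchy–Schwarz gives $F_j\le\operatorname{tr}\hat{\mathbf S}^{1/2}\le\sqrt V$.

Decompose $-x^*=\sum_jr_j^*u_j$. In Case I use Lemma 2, and in Case II use the single term $r_J^*=\mathcal R$. In both cases, $\sum_jr_j^*\le\mathcal R$ and $\sum_jr_j^*F_j\le4D\sqrt V$. The decomposition may depend on the trajectory, since Theorem 1 and Lemma 3 hold for all comparators at once. They give

$$\begin{aligned}\mathrm{Reg}&=\sum_jr_j^*\sum_kt_k\langle g_k,u_j-z_{k,j}\rangle+\sum_{k,j}t_k(r_j^*-r_{k,j})\langle g_k,z_{k,j}\rangle\\&\le16D\sqrt V+12W+2\mathcal RZ+\sum_jU_j\big[20\ell_j+4\ln_+(U_j/W)\big].\end{aligned}\tag{11}$$

If $i_j=0$, then $U_j\le W$ and $U_j\ell_j\le r_j^*W/\mathcal R$. These indices contribute at most $20W$ to the last sum.

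**The final levels.** Theorem 1 and the bound on the clipping errors give $\sqrt{\Sigma_j}\le F_j+Z$. If $i_j\ge1$, then level $i_j-1$ violates one of the conditions in Step 1. Since $\ell_{j,i}\le3\ell_{j,i-1}$,

$$b_j\le32Z+4F_j/\sqrt{\ell_j}.\tag{12}$$

In particular, $Db_j\le32\chi\mathcal E$. For every $j$ it follows that

$$i_j+1\le\log_2\frac{64\mathcal R\epsilon}{\pi_jD\delta}+\log_2(1+\chi).\tag{13}$$

In Case I, the first term on the right is at most $7\Gamma$, and $J\le2\Gamma$. In Case II, that term equals $6$ for $j=J$. In both cases, $\ell_j\le C(\ell+\chi)$ whenever $r_j^*>0$.

**The regret.** Put $X=\ell\mathcal RZ+D\sqrt{\ell V}$, so that $X\ge\sqrt\ell\,\chi\mathcal E$. Summing (12) over the indices with $i_j\ge1$ gives

$$\sum U_j\le32\chi\mathcal E,\qquad\sum U_j\ell_j\le C\big[\mathcal RZ(\ell+\chi)+D\sqrt V(\sqrt\ell+\chi)\big]=C(X+\chi^2\mathcal E).$$

For these indices, $\ln_+(U_j/W)\le\ln(\epsilon/\delta)+32\chi\le\sqrt\ell+32\chi$. Thus (11) is at most $C(\mathcal E+X+\chi^2\mathcal E)\le C(\mathcal E+X^2/\mathcal E)$, which is the first claim.

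**Termination.** In Case I with $\chi<\mathcal R/D$, inequality (13) gives $I\le8\Gamma$. By Lemma 3, at most $C\Gamma^3\le K$ rounds have $t_k<1$. The first round with $t_k=1$ makes $A_k\ge1$. Each later such round increases $\sqrt{A_k}$ by at least $\sqrt2-1>1/3$. Hence $A_k$ reaches $K^2$ within $4K$ rounds. ∎

### B.3 Proof of Lemma 5

Write $A=A_{k-1}$, $\bar x=\bar x_{k-1}$, $c=a_k\alpha_k$ and $\tilde f=f-f^*$. The definition of $y_k$ gives the identity

$$(A+c)\tilde f(y_k)-A\tilde f(\bar x)=c\langle\nabla f(y_k),x_k-x^*\rangle-A\,\mathbb B_f(\bar x;y_k)-c\,\mathbb B_f(x^*;y_k).$$

Since $A_k\bar x_k=(1-p_k)A\bar x+p_k(A+c)y_k$, convexity bounds $A_k\tilde f(\bar x_k)-A\tilde f(\bar x)$ by $p_k$ times this expression. If $A\ge1$, then $p_kA\ge t_k\alpha_k^2$. Otherwise, $p_kc=t_k\alpha_k^2$. Therefore

$$A_k\tilde f(\bar x_k)-A_{k-1}\tilde f(\bar x_{k-1})+t_k\alpha_k^2\beta_k\le t_k\alpha_k\langle\nabla f(y_k),x_k-x^*\rangle.$$

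The event $\{k\le T\}$ and the variables $t_k,\alpha_k,x_k,y_k$ are determined before $g_k$ is sampled. Summing over $k$ and taking expectations proves the claim. ∎

### B.4 Proof of Theorem 3

Use Case I for part (i) and Case II for part (ii), with $\bar D=D\sqrt\ell$. In both cases, the hypothesis on $K$ with $C_0\ge1$ implies

$$\mathcal L\bar D^{1+\nu}\le C_0^{-1/2}\epsilon K^{(1+3\nu)/2},\qquad\sigma^2\bar D^2\le\epsilon^2K,\qquad\ell\sigma_q\mathcal R\le\epsilon K^{1-1/q}.\tag{14}$$

**Gradient differences.** Put $\theta=12C_1\bar D^2/\mathcal E$ and $\eta=\bar DK^{-3/2}$. For large enough $C_0$, (14) gives

$$4\theta\mathcal L\eta^{\nu-1}\le1,\qquad K^3\mathcal L\eta^{1+\nu}\le\mathcal E.$$

Assumption 2 implies $\mathbb B_f(x+w;x)\le\mathcal L\|w\|_{\mathbf B}^{1+\nu}$. Comparing this upper bound on $f(x+w)$ with the tangent at $y$ yields

$$\langle\nabla f(y)-\nabla f(x),w\rangle\le\mathbb B_f(x;y)+\mathcal L\eta^{1+\nu}+\mathcal L\eta^{\nu-1}\|w\|_{\mathbf B}^2.$$

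The choice $w=2\theta\mathbf B^{-1}(\nabla f(y)-\nabla f(x))$ gives

$$\theta\|\nabla f(x)-\nabla f(y)\|_{\mathbf B^{-1}}^2\le\mathbb B_f(x;y)+\mathcal E/K^3.\tag{15}$$

When $A_{k-1}\ge1$, apply (15) to the pair $(\bar x_{k-1},y_k)$. Otherwise, apply it to $(x^*,y_k)$ and $(x^*,0)$, and note that $\mathbb B_f(x^*;0)\le\mathcal LD^{1+\nu}\le\mathcal E$. Rounds of the second kind have $\alpha_k=1$ and total weight $\sum t_k\le2$. In all rounds $\alpha_k\le K$, so $\sum_kt_k\alpha_k^2\le KA_T\le2K^3$. Hence

$$\theta\sum_kt_k\alpha_k^2\|\nabla f(y_k)-\nabla f(\tilde x_k)\|_{\mathbf B^{-1}}^2\le2\mathcal B+C\mathcal E.$$

**Noise.** Split $g_k-h_k$ into the gradient difference and two noise terms. Using $t_k\alpha_k^2\le K^2$, $T\le4K$ and (14),

$$\theta\,\mathbb EV\le6\,\mathbb E\mathcal B+C\mathcal E+24\theta K^3\sigma^2\le6\,\mathbb E\mathcal B+C\mathcal E.\tag{16}$$

Since $\|z_{k,j}\|_{\mathbf B}\le1$, the variable $Z$ is at most $2K$ times the largest $\mathbf B^{-1}$-norm among at most $8K$ noise vectors. Thus $\mathbb EZ^2\le4K^2(8K)^{2/q}\sigma_q^2$, and (14) gives $\ell^2\mathcal R^2\,\mathbb EZ^2\le32\mathcal E^2$.

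**Absorption.** Lemmas 4 and 5, together with (16), now yield

$$\mathbb E\big[A_T(f(\bar x_T)-f^*)+\mathcal B\big]\le C\mathcal E+\tfrac\theta{12}\mathbb EV\le C\mathcal E+\tfrac12\mathbb E\mathcal B.$$

The variable $\mathcal B$ is bounded because $Q_{\mathcal R}$ is compact. Both terms on the left are nonnegative, so each has expectation at most $C\mathcal E$. By (16) and the bound on $Z$, also $\mathbb E\chi^2\le C$.

**Conclusion.** A return in Step 7 has $A_T\ge K^2$. Such returns therefore contribute at most $C\epsilon$ to the expected gap.

By Theorem 2 and (14), the fallback has conditional expected gap at most $C\epsilon(\mathcal R/D)^2$. In Case II this equals $C\epsilon$. In Case I, Lemma 4 and Markov's inequality bound the probability of the fallback by $\mathbb P(\chi\ge\mathcal R/D)\le C(D/\mathcal R)^2$. Its contribution is again at most $C\epsilon$. ∎

### B.5 Proof of Theorem 4

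**(i)** After a rotation, $B$ is diagonal with decreasing entries. For $v\in\mathbb R^N$, put $\mathbf Ev=\operatorname{diag}(s)\otimes v^\top$, and let $\mathbf T=D^{-2}\mathbf E^*\mathbf B$. Since $\mathbf E^*\mathbf B\mathbf E=D^2\mathbf I$, we have $\mathbf{TE}=\mathbf I$ and $\mathbf T\mathbf B^{-1}\mathbf T^*=D^{-2}\mathbf I$.

Given a Euclidean instance $h$ with minimizer $v^*$, take $f=h\circ\mathbf T$ with oracle $\mathbf T^*\nabla_\xi h(\mathbf Tx)$. It has parameters $\mathcal L$ and $\sigma$. Its minimizer $\mathbf Ev^*$ has singular values $\|v^*\|s_i\le s_i$. Any method for $f$ gives a method for $h$ with the same gap and the same number of calls.

**(ii)** Partition the coordinates into groups $G_1,\dots,G_N$ with $|G_l|=N^{3l}$. Let $(\mathbf Tx)_l$ be $N^l$ times the mean of $x$ on $G_l$. With $\gamma=16\epsilon$ and the standard basis $e_j$ of $\mathbb R^N$, define

$$f_j(x)=\tfrac\gamma2\|\mathbf Tx-e_j\|^2,\qquad x_j^*=N^{-j}\mathbf 1_{G_j}.$$

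The noise is $\mathbf T^*\zeta$ with $\zeta\sim\mathcal N(0,I_N)$.

For instance $j$, let $\mathbf B$ be diagonal and constant on each group. Its trace is $cN^{2j}$ on $G_j$ and $cN^{2l+1}$ on $G_l$ for $l\ne j$, where $c$ makes the total trace one. Then $\mathbf T\mathbf B^{-1}\mathbf T^*$ is diagonal, with one entry $1/c$ and the others $1/(cN)$. We may thus take $\mathcal L=\gamma/c$, $\sigma^2=2/c$ and $\sigma_4^4=3\sigma^4$.

The entries of $\mathbf B$ on the groups $l>j$ are at most $cN^{-j}$. Bounding the sum of its $N^{3j}$ largest entries gives

$$D_{\mathbf B}(x_j^*)^2\le N^{-2j}\Big[\sum_{l<j}cN^{2l+1}+cN^{2j}+N^{3j}\cdot cN^{-j}\Big]\le3c.$$

Take $D^2=3c$. Both $\ln d$ and $\ln(1/c)$ have order $N\ln N$, which verifies the stated parameters.

Each oracle call can be simulated from one sample of $\mathcal N(\gamma e_j,I_N)$. For $K$ calls, the pairwise Kullback–Leibler divergences are therefore at most $K\gamma^2$. Decode $j$ as the basis vector nearest to $\mathbf T\hat x$. A decoding error implies $f_j(\hat x)\ge\gamma/4=4\epsilon$, so it has probability at most $1/4$. Fano's inequality gives $\frac34\ln N\le K\gamma^2+\ln2$. For $N\ge16$, this yields $K\ge\ln N/(512\epsilon^2)$.

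**(iii)** Let $f_0(x)=\frac{\mathcal L}2(x-\mathcal R)^2$ have an exact oracle. Let $f_1(x)=\frac{\mathcal L}2x^2$ have the oracle $\mathcal L(x-\mathcal R)+2K\mathcal L\mathcal R\,\xi$, where $\xi$ is Bernoulli with mean $1/(2K)$. The first instance has $\sigma=0$. The second has $x^*=0$ and $\sigma_q\le\mathcal L\mathcal R(2K)^{1-1/q}$.

With probability at least $1/2$, all $K$ samples $\xi$ vanish and the two runs coincide. Let $\hat x$ be the output on $f_0$. The expected gaps $\Delta_0,\Delta_1$ then satisfy

$$\Delta_0+2\Delta_1\ge\tfrac{\mathcal L}2\,\mathbb E\big[(\hat x-\mathcal R)^2+\hat x^2\big]\ge\mathcal L\mathcal R^2/4=6\epsilon.$$

Hence one of them is at least $2\epsilon$. ∎
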